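# Largest Possible Gain From Allocating Campaign Resources Over Degree Classes in Uncorrelated Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a campaigner can gain by giving each degree class of a social network its own control. Information spreads as a Susceptible-Infected epidemic from uniformly chosen seeds, and recruiting at rate $u$ has a per capita cost proportional to $u^\rho$. The gain is measured, as a fraction of the population, against the best time varying control that ignores degrees. In the standard degree based model of an uncorrelated network, we bound its supremum over all degree distributions, rate profiles, deadlines and budgets. For $\rho\ge2$ the supremum lies between $2/(15\rho)$ and $2/(13\rho)$, and it is asymptotic to $1/(e^2\rho)$. For $1<\rho<2$ it equals $1$. Thus, under the usual quadratic cost, targeting by degree informs at most one more individual in thirteen, and one in fifteen is attainable. The upper bound extends, with explicit factors depending on the degrees, to the excess degree model of Kandhway and Kuri and to the stochastic epidemic on large configuration model networks with bounded degrees, all at least three. Further examples show that optimized seeds, degree correlations, or the timing of the control can each produce a gain close to $1$.

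## I. Introduction

A campaigner with limited resources must decide when to advertise and to whom. Kandhway and Kuri [1] treated both decisions in one optimal control problem. Information spreads as a Susceptible-Infected (SI) epidemic, and every degree class has its own recruitment control. Their computations, with about a hundred controls and a quadratic cost, show improvements over static and two-stage campaigns. They also identify two reasons for targeting: hubs are good spreaders, and poorly connected nodes are unlikely to be reached by the epidemic.

This paper asks how far the benefit of allocation over degree classes can be pushed. One might expect it to approach the whole population when the network is sufficiently heterogeneous. We show that, under quadratic cost and uniform seeding, it is at most $7.7$ percentage points in the standard degree based model, whatever the network and the other parameters.

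The following informal calculation suggests why. Let $\bar k$ be the mean degree, $\nu\bar k^2$ the second moment of the degree, and $\beta$ the spreading rate. Under quadratic cost, favoring hubs multiplies the initial number of informed edges by at most $\sqrt\nu$. The same moment sets the early growth rate $\beta\bar k\nu$ of the epidemic (cf. [2]). The time saved is therefore
$$\frac{\ln\nu}{2\nu\beta\bar k}\le\frac1{2e\beta\bar k}.$$
A proof must also handle saturated hubs, controls that move between classes over time, and direct recruitment of low degree nodes.

### A. Related Work and Our Contribution

The advantage of optimal over heuristic campaigns was measured numerically in [1], [3], [4]. Those comparisons concern particular networks, and they combine the effects of timing and targeting. We separate the two effects and bound the second over all degree distributions.

Fibich and Golan [5] compare uniform and targeted promotions in the Bass model. Their square root response to spending corresponds to our quadratic cost. They show that uniform promotion is optimal on a homogeneous infinite complete network, and they also treat complete networks with two groups. Our bound allows any number of classes and any amount of degree heterogeneity.

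Akbarpour, Malladi and Saberi [6] show, for independent cascades on a broad class of random networks, that either a few extra random seeds outperform optimal seeding or the optimal cascade is small. Rossman and Fisher [7] find in simulations that a little advertising removes the advantage of seeding hubs. Banerjee et al. [8] show that random external infection gives nearly order optimal spreading times on spatially constrained graphs. The idea that untargeted campaigns can be competitive comes from these works. Our comparison is at equal cost and equal deadline. In that setting a multiplicative head start can decide whether almost everyone or almost no one is informed.

We use the degree based model of [9], [10], its correlated version [11], and the edge based description of the stochastic epidemic [12], [13].

The ***main contributions of this paper*** are as follows. For uniform seeds and cost exponent $\rho\ge2$, we bound the lead in time that targeting can build, with a sharp leading constant (Theorem III.2). We deduce a bound on the gain in reward (Theorem III.4) and construct an example that comes within a factor $15/13$ of it in the standard model (Theorem IV.1). We then show that the exponent $2$ is an exact threshold and that the other main restrictions are needed (Theorems IV.2 and IV.3). We know of no earlier nontrivial bound on this gain that is uniform over degree distributions.

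## II. System Model and Problem Formulation

The degrees form a finite set $\mathbb K$ of positive integers, with smallest element $K_{min}$ and largest element $K_{max}$. Class $k$ contains a fraction $p_k>0$ of the nodes. We write $\mathbb E z=\sum_kp_kz_k$, $\bar k=\sum_kkp_k$ and $r_k=kp_k/\bar k$, with $r_k=0$ outside $\mathbb K$. The spreading rate $\beta(t)$ and the control effectiveness $\gamma(t)$ are non-negative, bounded and measurable on $[0,T]$.

### A. Controlled SI Epidemic on a Network

Under controls $u_k(t)\ge0$, the informed fraction $i_k=1-s_k$ of class $k$ obeys
$$\dot i_k=\beta ks_k\sum_lq_li_l+\gamma u_ks_k.\tag{1}$$

**Assumption 1.** Seeds are uniform: $i_k(0)=i_0\in[0,1)$ for all $k$.

Define the *dose* $x_k(t)=-\ln(1-i_0)+\int_0^t\gamma u_k$ and the *exposure* $\theta(t)=\int_0^t\beta\sum_lq_li_l$. Then (1) is the case $m_k=k$ of
$$s_k=e^{-k\theta-x_k},\qquad\dot\theta=\beta\sum_kq_k\big(1-e^{-m_k\theta-x_k}\big),\qquad\theta(0)=0.\tag{2}$$
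We analyze (2) for a probability vector $q$ and numbers $m_k>0$. This covers three models.

- **(M1)** The standard degree based model [9], [10]: $q_k=r_k$ and $m_k=k$.
- **(M2)** The excess degree model of [1]: $q_k=r_{k+1}/Q$ and $m_k=k$. The constant $Q=\sum_{k\in\mathbb K}r_{k+1}$ is assumed positive and is absorbed in $\beta$.
- **(M3)** The stochastic epidemic on a configuration model network with $K_{min}\ge3$, in the large network limit: $q_k=r_k$ and $m_k=k-2$. Appendix C derives this limit and shows that it is uniform in the control.

### B. Gain From Targeting

The *reach* of a control is $I(u)=\sum_kp_ki_k(T)$.

**Assumption 2.** The cost is $C(u)=b\int_0^T\sum_kp_ku_k^\rho(t)\,dt$, with $b>0$ and $\rho>1$. Admissible controls are measurable, non-negative and of finite cost.

The computations in [1] use this cost with $\rho=2$. As in that work, we consider two problems:
$$\text{(P1) maximize }I(u)-C(u);\qquad\text{(P2) maximize }I(u)\text{ subject to }C(u)\le B.$$

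**Definition 1.** A control is *blind* if $u_k(t)$ does not depend on $k$. The *gain* of an instance is its optimal value minus its optimal value over blind controls. The supremum of the gain over all instances of (M1) with exponent $\rho$ is denoted by $\Gamma(\rho)$.

**Theorem II.1.** *Under Assumptions 1 and 2, for each of (P1) and (P2),*
$$\Gamma(\rho)=1\quad(1<\rho<2),\qquad\frac2{15\rho}<\Gamma(\rho)\le\frac2{13\rho}\quad(\rho\ge2),$$
*and $\rho\,\Gamma(\rho)\to e^{-2}$ as $\rho\to\infty$.*

*Proof.* Optimal values lie in $[0,1]$, so $\Gamma\le1$. The other bounds follow from Corollary III.5 and Theorems IV.1 and IV.2. The limit is proved in Appendix E. ∎

## III. Analysis and Upper Bound

Given a control $u$, consider the blind control $\hat u(t)=(\mathbb Eu^\rho(t))^{1/\rho}$. It spends the same amount as $u$ at every instant, so an upper bound on $I(u)-I(\hat u)$ bounds the gain in both problems. Denote its dose and exposure by $\hat x$ and $\hat\theta$. Minkowski's inequality gives
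$$(\mathbb Ex^\rho(t))^{1/\rho}\le\hat x(t).\tag{3}$$

Let $S(\vartheta)=\sum_kq_ke^{-m_k\vartheta}$ and $S_0(\vartheta)=\sum_kr_ke^{-k\vartheta}$, and put $H=1-S$ and $H_0=1-S_0$. Two constants measure the departure from (M1). The first is
$$L=\max\Big\{1,\ \max_k\frac{\bar kq_k}{m_kp_k}\Big\}.$$
The second is any $M\ge1$ such that
$$H(\vartheta)\le MH_0(\vartheta),\qquad S(\vartheta)\ge S_0(\vartheta)/M\qquad\text{for all }\vartheta\ge0.\tag{4}$$

For $0<s<1$ define
$$F(s)=1+\frac1e\ln\frac1s-\frac{1-s}{5e},\qquad\sigma(s)=\frac{s\ln(1/s)}{1-s},\qquad A(s)=e^{\sigma(s)}-e\,\sigma(s).$$
The function $F$ decreases to $F(1)=1$. Since $\sigma(s)=\int_0^1\frac{s\,dv}{v+(1-v)s}$, the function $\sigma$ is concave and increases from $0$ to $1$. Hence $A$ decreases from $1$ to $0$.

**Lemma III.1.** *Let $\psi(t)=e^{-t}-1+t$.*

*(i) For $0<s<1$, we have $sF(s)\le1$ and $\psi(1-sF(s))\le(1-s)^2(1-s/5)/e$.*

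*(ii) For $0<s\le1/2$, we have $0.412A(s)+s(1-s)F(s)\le2e/13$.*

*Proof.* In Appendix B. ∎

### A. Lead in Time

When $\beta$ is constant, $\dot{\hat\theta}\ge\beta H(\hat\theta)$ even without further spending. The blind campaign therefore attains the exposure $\theta$ within an extra time $\beta^{-1}\int_{\hat\theta}^\theta d\vartheta/H(\vartheta)$. We bound this integral.

**Theorem III.2.** *Let Assumptions 1 and 2 hold with $\rho\ge2$. For every control, and at every time at which $\theta>\hat\theta$, we have $\hat\theta>0$ and*
$$\int_{\hat\theta}^{\theta}\frac{d\vartheta}{H(\vartheta)}\le\frac{L}{e\rho\bar k}\,F\big(S(\hat\theta)\big).\tag{5}$$

*Proof.* In Appendix A. ∎

**Remark:** The constant $1/e$ in (5) cannot be lowered. In (M1), take $\mathbb K=\{1,K\}$, $p_K=1/e$, $i_0=0$, $\beta=\gamma=1$, $u_1=0$ and $u_K=\varepsilon$. Fix $t>0$ and let $\varepsilon\to0$. Linearizing (2) gives $\theta/\hat\theta\to r_Ke^{1/\rho}$, while $F(S(\hat\theta))\to1$. The integral tends to $\ln(r_Ke^{1/\rho})/H'(0)$. As $K\to\infty$, we have $r_K\to1$ and $H'(0)/\bar k\to e$.

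### B. Fraction of Informed Nodes

Targeting also helps at equal exposure, because it avoids spending on nodes that are already informed. We bound this effect by the entropy
$$\operatorname{Ent}(w)=\mathbb E[w\ln w]-\mathbb Ew\,\ln\mathbb Ew.$$

**Lemma III.3.** *(i) If $\rho\ge2$, $w_k>0$, $x_k\ge0$ and $\mathbb Ex^\rho\le\hat x^\rho$, then*
$$\mathbb E\big[w(e^{-\hat x}-e^{-x})\big]\le\frac{0.412}{\rho}\operatorname{Ent}(w).$$
*(ii) If $w_k=e^{-k\vartheta}$ with $\vartheta>0$, then $\operatorname{Ent}(w)\le A(S_0(\vartheta))/e$.*

*Proof.* In Appendix B. ∎

**Theorem III.4.** *Let Assumptions 1 and 2 hold with $\rho\ge2$, and let $M\ge 1$ satisfy (4). Then every control satisfies*
$$I(u)-I(\hat u)\le\frac{2LM^2}{13\rho}.$$

*Proof.* Evaluate all quantities at $T$, and put $w_k=e^{-k\theta}$ and $\hat w_k=e^{-k\hat\theta}$. Then
$$I(u)-I(\hat u)=\mathbb E\big[\hat w(e^{-\hat x}-e^{-x})\big]+\mathbb E\big[e^{-x}(\hat w-w)\big].\tag{6}$$
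If $\hat\theta=0$, then $\theta=0$ by Theorem III.2, and (6) is non-positive by Lemma III.3(i). Otherwise put $s=\min\{S_0(\hat\theta),1/2\}$. By (3) and Lemma III.3, the first term is at most $0.412A(s)/(e\rho)$.

The second term is non-positive unless $\theta>\hat\theta$. In that case, (4) gives $S_0H\le MS_0(1-S_0)\le Ms(1-s)$ on $[\hat\theta,\theta]$. It also gives
$$F(S(\hat\theta))\le F(s/M)\le F(s)+\frac{\ln M}e\le MF(s).$$
By Theorem III.2, the second term is at most
$$\mathbb E[\hat w-w]=\bar k\int_{\hat\theta}^\theta S_0H\,\frac{d\vartheta}H\le\frac{LM^2}{e\rho}\,s(1-s)F(s).\tag{7}$$
Add the two bounds and apply Lemma III.1(ii). ∎

**Corollary III.5.** *Under Assumptions 1 and 2 with $\rho\ge2$, the gain is at most $2/(13\rho)$ times the following factor:*

*(i) $1$ in (M1);*

*(ii) $K_{min}/(K_{min}-2)$ in (M3);*

*(iii) $\Lambda^3$ in (M2), if $\Lambda^{-1}\le q_k/r_k\le\Lambda$ for all $k\in\mathbb K$ other than $K_{max}$.*

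*Proof.* In (i) and (ii) we have $S\ge S_0$, so $M=1$, and $L$ is the stated factor. In (iii), $q_{K_{max}}=0$, so $L\le\Lambda$ and $H\le\Lambda H_0$. Also $\sum_{l\le k}q_l\ge\Lambda^{-1}\sum_{l\le k}r_l$ for every $k$, including $K_{max}$. Summation by parts gives $S\ge S_0/\Lambda$. ∎

**Remark:** The scale-free network of [1] has $p_k\propto k^{-2}$ for $14\le k\le120$. Here $0.966<Q<0.968$, and we may take $\Lambda=1.04$. With the equations and the quadratic cost of [1], the gain under uniform seeding is thus below $0.087$ for all rates, deadlines and budgets. In (M3) with quadratic cost, the bound is at most $1/11$ whenever $K_{min}\ge13$. This includes the synthetic networks of [1].

**Remark:** The upper bounds also hold for costs $p_kg(u_k)$ such that $z\mapsto g(z^{1/\rho})$ is convex. By Jensen's inequality, $\hat u$ then costs no more than $u$.

## IV. Lower Bounds

Throughout this section $\gamma\equiv1$.

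### A. Quadratic and Steeper Costs

In our first example the epidemic reaches one class for free and never reaches the other.

**Theorem IV.1.** *Let $\rho\ge2$. In each of (M1) and (M3), and for each of (P1) and (P2), the supremum of the gain is at least*
$$\frac1\rho\exp\Big(-1-2\rho\sinh\frac1{2\rho}\Big)>\frac2{15\rho}.$$

*Proof.* Take $\mathbb K=\{3,K\}$, $p_3=1/e$, $T=1$, $\beta=K^{-1/2}$ and $i_0=K^{-1/4}$. Every control has $\beta i_0\le\theta(1)\le\beta$. Thus, as $K\to\infty$ and uniformly in $u$,
$$I(u)=1-e^{-1}\exp\Big(-\int_0^1u_3\Big)+o(1).$$
The cheapest blind control with integral $z$ is constant and costs $bz^\rho$. At the same cost, a control confined to class $3$ has integral $e^{1/\rho}z$.

Put $z=e^{-1/(2\rho)}$, $b=e^{-1-z}/(\rho z^{\rho-1})$ and $B=bz^\rho$. The constant control $z$ is then the best blind control in the limit of both problems. For (P1) this follows from concavity and the first order condition. By Jensen's inequality, the limiting gain is at least
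$$\frac{e^{-z}-e^{-1/z}}e=\frac1e\int_{-1/(2\rho)}^{1/(2\rho)}e^{v-e^v}dv\ge\frac1{e\rho}\exp\Big(-2\rho\sinh\frac1{2\rho}\Big).$$
Finally, $2\rho\sinh\frac1{2\rho}\le4\sinh\frac14<1.011$ and $e^{-2.011}>2/15$. ∎

### B. Subquadratic Costs

The remaining examples share one pattern. We exhibit a campaign with cost $B\to0$ and reach tending to $1$, and show that every competing campaign of cost at most $1$ has reach tending to $0$. Campaigns of larger cost have negative net reward. Hence the difference of optimal values tends to $1$ in both problems.

If the exhibited control has $\int_0^T\mathbb Eu^\rho=c_0$, we usually take $b=1/(Tc_0)$ and $B=1/T$. By Hölder's inequality, the integral of any blind control of cost at most $1$ is then at most
$$\varepsilon=Tc_0^{1/\rho}.\tag{8}$$

**Theorem IV.2.** *Let $1<\rho<2$. In each of (M1) and (M3), the gain can be arbitrarily close to $1$.*

*Proof.* Let $c=(2/\rho-1)/4$. Take $\mathbb K=\{3,K\}$, $p_K=K^{-2}$, $i_0=0$, $\beta=1/m_3$ and $T=(1+c)\ln K$, and let $K\to\infty$. Then $1/(4K)\le r_K\le1/K$.

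Apply $u_K=1$ on $[0,1]$ and nothing else, so that $c_0=K^{-2}$. For $t\ge1$, the function $Z=e^{m_3\theta}-1$ satisfies $\dot Z\ge r_3Z+r_K/2$. Hence
$$Z(T)\ge\frac{e^{(1-1/K)(T-2)}}{8K}\to\infty,$$
and the reach tends to $1$.

By (8), a blind control of cost at most $1$ has dose at most $\varepsilon=TK^{-1-4c}$. Its exposure satisfies
$$\dot\theta\le\theta+\min\{\theta,1/K\}+\varepsilon.$$
This first gives $\theta(t)\le\varepsilon e^{2t}$. For large $K$, therefore, $\theta(t_1)\le1/K$ at $t_1=\frac32c\ln K$. Afterwards $\dot\theta\le\theta+2/K$, so
$$\theta(T)\le3e^{T-t_1}/K=3K^{-c/2}.$$
The reach is at most $p_K+3\theta(T)+\varepsilon\to0$. ∎

### C. Effect of Seeds, Correlations, Weights and Timing

**Theorem IV.3.** *Fix any $\rho>1$. In both (P1) and (P2), each of the following can be arbitrarily close to $1$:*

*(i) the improvement in (M1) from optimizing the seeds jointly with the controls, over uniform seeds of the same total size;*

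*(ii) the gain in the correlated model [11], where $q_l$ in (1) is replaced by probabilities $P(l|k)$ satisfying $kp_kP(l|k)=lp_lP(k|l)$;*

*(iii) the gain in (M2), when no condition is placed on the degree distribution;*

*(iv) the improvement in (M1), with a single degree class, over the static and two-stage controls of [1]. These are constant on $[0,T]$, or constant on $[0,T/2]$ and zero afterwards.*

*Proof.* In Appendix D. ∎

Part (i) is consistent with the large benefit of seed optimization reported for the scale-free network in [1]. Part (iii) shows that Corollary III.5(iii) needs some dependence on the distribution. In (M2), class $k$ is paid for in proportion to $p_k$ but spreads in proportion to $p_{k+1}$.

## V. Conclusion

We have bounded what allocation over degree classes adds to a well timed campaign with uniform seeds. In the standard uncorrelated model, the largest gain drops from the whole population to less than $7.7$ percentage points exactly at the quadratic cost. Allocation over time has no such ceiling.

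Our bounds concern absolute differences in reward, so relative improvements can still be large when the reach is small. We have not determined $\Gamma(2)$ exactly: it lies between $0.0669$ and $0.0770$. The example of Theorem IV.1, which is asymptotically optimal for large $\rho$, spends nothing on hubs.

## References

[1] K. Kandhway and J. Kuri, "Optimal resource allocation over time and degree classes for maximizing information dissemination in social networks," arXiv:1601.06059, 2016.

[2] M. Barthélemy, A. Barrat, R. Pastor-Satorras, and A. Vespignani, "Velocity and hierarchical spread of epidemic outbreaks in scale-free networks," *Phys. Rev. Lett.*, vol. 92, 2004.

[3] K. Kandhway and J. Kuri, "Campaigning in heterogeneous social networks: Optimal control of SI information epidemics," arXiv:1512.07966, 2015.

[4] K. Kandhway and J. Kuri, "Using node centrality and optimal control to maximize information diffusion in social networks," arXiv:1602.01003, 2016.

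[5] G. Fibich and A. Golan, "Optimal promotions of new products on networks," arXiv:2504.06967, 2025.

[6] M. Akbarpour, S. Malladi, and A. Saberi, "Just a few seeds more: The value of network data for diffusion," *Amer. Econ. Rev.*, 2025.

[7] G. Rossman and J. C. Fisher, "Network hubs cease to be influential in the presence of low levels of advertising," *Proc. Natl. Acad. Sci. USA*, vol. 118, 2021.

[8] S. Banerjee, A. Gopalan, A. K. Das, and S. Shakkottai, "Epidemic spreading with external agents," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] R. M. May and R. M. Anderson, "The transmission dynamics of human immunodeficiency virus (HIV)," *Phil. Trans. R. Soc. Lond. B*, vol. 321, 1988.

[10] R. Pastor-Satorras and A. Vespignani, "Epidemic spreading in scale-free networks," *Phys. Rev. Lett.*, vol. 86, 2001.

[11] M. Boguñá and R. Pastor-Satorras, "Epidemic spreading in correlated complex networks," *Phys. Rev. E*, vol. 66, 2002.

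[12] B. Karrer and M. E. J. Newman, "Message passing approach for general epidemic models," *Phys. Rev. E*, vol. 82, 2010.

[13] J. C. Miller, A. C. Slim, and E. M. Volz, "Edge-based compartmental modelling for infectious disease spread," *J. R. Soc. Interface*, vol. 9, 2012.

---

# Supplementary Material

## Appendix A. Proof of Theorem III.2: Lead in Time

We start the blind exposure from $\hat\theta(0)=\varepsilon>0$ and let $\varepsilon\to0$ at the end. Put
$$D_0=\frac L{e\rho\bar k},\qquad D(t)=\int_{\hat\theta}^{\max\{\theta,\hat\theta\}}\frac{d\vartheta}{H(\vartheta)},\qquad W=D-D_0F(S(\hat\theta)).$$
The function $W$ is absolutely continuous and $W(0)<0$. We show that $\dot W\le0$ at almost every time with $W>0$.

Fix such a time, and note that $\delta=\theta-\hat\theta>0$. Write $S,H$ for values at $\theta$, and $\hat S,\hat H$ for values at $\hat\theta$. Let
$$\omega_k=\frac{q_ke^{-m_k\theta}}S,\qquad y=\sum_k\omega_k(1-e^{-x_k}),\qquad\hat y=1-e^{-\hat x},\qquad R=\frac{H\hat S}{S\hat H}.$$
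By (2), $\dot\theta=\beta(H+Sy)$ and $\dot{\hat\theta}=\beta(\hat H+\hat S\hat y)$. Therefore
$$\dot D=\beta\,\frac{\hat S}{\hat H}\Big(\frac yR-\hat y\Big).\tag{9}$$

*Step 1: Lower bound on $R$.* Since $S(\cdot)$ is log-convex, $\kappa(\vartheta)=-S'(\vartheta)/S(\vartheta)$ is positive and non-increasing. Put
$$\lambda=\ln\frac{\hat S}S=\int_{\hat\theta}^\theta\kappa(\vartheta)\,d\vartheta,\qquad\mu=\min\{\lambda,1\},\qquad\kappa_*=\frac\mu\delta\le\kappa(\hat\theta).$$
We have $\ln R=\int_{\hat\theta}^\theta\kappa(\vartheta)\,d\vartheta/H(\vartheta)\ge\lambda$. Both $\kappa$ and $1/H$ are non-increasing, so Chebyshev's integral inequality also gives $\ln R\ge\lambda D/\delta$. Averaging these two bounds with weights $1-\mu/\lambda$ and $\mu/\lambda$ yields
$$\ln R\ge\lambda-\mu+\kappa_*D.\tag{10}$$

*Step 2: Second moment of the weights.* Let $V=\sum_k\omega_k^2/p_k$, $\hat\omega_k=q_ke^{-m_k\hat\theta}/\hat S$ and $g_k=e^{-m_k\delta}$. Then $\sum_k\hat\omega_kg_k=e^{-\lambda}$. The definition of $L$ and the inequality $e^{-2m_k\theta}\le e^{-m_k\hat\theta}g_k^2$ give
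$$V\le\frac L{\bar kS^2}\sum_kq_km_ke^{-2m_k\theta}\le\frac{Le^{2\lambda}}{\bar k\hat S\delta}\sum_k\hat\omega_kg_k^2\ln\frac1{g_k}.$$
Consider the function equal to $g/e$ on $[0,1/e]$ and to $g^2\ln(1/g)$ on $[1/e,1]$. It is concave and dominates $g^2\ln(1/g)$. Its value at $e^{-\lambda}$ is $\mu e^{-\lambda-\mu}$.

Put $\ell=D_0\kappa_*/\hat S$. Jensen's inequality and $ez\le e^z$ give
$$V\le\frac{L\kappa_*}{\bar k\hat S}\,e^{\lambda-\mu}=e\rho\ell\,e^{\lambda-\mu}\le e^{\rho\ell+\lambda-\mu}.\tag{11}$$

*Step 3: Upper bound on $y$.* By Hölder's inequality and (3),
$$\sum_k\omega_kx_k\le\hat x\Big(\sum_k\omega_k(\omega_k/p_k)^{1/(\rho-1)}\Big)^{(\rho-1)/\rho}\le\hat xV^{1/\rho}.$$
The last step is Jensen's inequality, and it is where $\rho\ge2$ is used. By (11), $V^{1/\rho}\le e^{\ell}e^{\lambda-\mu}$. The function $1-e^{-z}$ is concave and vanishes at $0$, so
$$y\le1-\exp(-\hat xV^{1/\rho})\le e^{\lambda-\mu}\big(1-\exp(-\hat xe^\ell)\big).$$
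Let $c=\hat SF(\hat S)$, which lies in $(0,1]$ by Lemma III.1(i). The condition $W>0$ implies $\kappa_*D\ge c\ell$. With (10) we obtain
$$\frac yR\le f(\ell),\qquad\text{where }f(v)=e^{-cv}\big(1-\exp(-\hat xe^v)\big).$$

*Step 4: Sign of $\dot W$.* We have $f(0)=\hat y$. With $z=\hat xe^v$,
$$f'(v)=e^{-cv}\big[ze^{-z}-c(1-e^{-z})\big].$$
The bracket is largest at $z=1-c$, where it equals $\psi(1-c)\ge0$. Thus $y/R-\hat y\le\ell\,\psi(1-c)$. By (9) and Lemma III.1(i),
$$\dot D\le D_0\,\frac{1-\hat S/5}e\,\kappa_*\,\beta\hat H\le D_0\,\frac{1-\hat S/5}e\,\kappa(\hat\theta)\,\dot{\hat\theta}=D_0\frac d{dt}F(\hat S).$$
Hence $W\le0$ at all times.

Let $\varepsilon\to0$. Continuous dependence on the initial value and Fatou's lemma give (5). The integral of $1/H$ diverges at $0$, so (5) also excludes $\theta>\hat\theta=0$. ∎

## Appendix B. Proofs of the Lemmas

***Proof of Lemma III.1(i):*** Put $h=1-s$. From $s\ln(1/s)\le h$ we get $sF(s)\le1$. From $\ln(1/s)\ge h+h^2/2$ we get
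$$1-sF(s)\le t:=h(1-\zeta),\qquad\zeta=s(1.3-s/2)/e.$$
The function $\psi$ is increasing on $[0,1]$. The ratio $\psi(t)/t^2=\int_0^1(1-v)e^{-tv}dv$ is convex, with values $1/2$ at $0$ and $1/e$ at $1$. It is therefore at most $(1+0.36(1-t))/e$. Since $1-t=s+h\zeta$,
$$\frac{e\,\psi(t)}{h^2}\le\exp\big(-2\zeta+0.36(s+h\zeta)\big)=\exp\big(0.36s-\zeta(1.64+0.36s)\big).$$
The concave quadratic $(1.3-s/2)(1.64+0.36s)$ is at least $1.6$ on $[0,1]$, and $1.6/e>0.588$. The right side is thus at most $e^{-0.228s}$. This is at most $1-s/5$ by convexity, because $e^{-0.228}<0.8$. ∎

***Proof of Lemma III.1(ii):*** With $h=1-s$, the left side is
$$\Phi(s)=0.412(e^\sigma-e\sigma)+sh+\frac{\sigma h^2}e-\frac{sh^2}{5e},$$
which extends continuously to $s=0$.

Let $P=0.412(e^\sigma-e)+h^2/e$. For $s\le1/4$ we have $e^\sigma\le4^{1/3}$. For $1/4\le s\le1/2$ we have $e^\sigma\le2$ and $h\le3/4$. In both cases $P<0$, so $P\sigma''\ge0$. Consequently,
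$$\begin{aligned}\Phi''&=P\sigma''+0.412e^\sigma\sigma'^2-\frac{4h\sigma'}e+\frac{2\sigma}e-2+\frac{4-6s}{5e}\\&\ge0.412\sigma'^2-1.472\sigma'-2\ge-3.32.\end{aligned}$$
On an interval of length $0.1$, the function $\Phi$ therefore exceeds its larger endpoint value by at most $3.32(0.1)^2/8<0.0042$. The endpoint values, rounded up, are:

| $s$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\Phi(s)$ | 0.412 | 0.406 | 0.411 | 0.405 | 0.386 | 0.353 |

Thus $\Phi<0.4162<2e/13$. ∎

***Proof of Lemma III.3(i):*** The case $\hat x=0$ is immediate. Otherwise put $w_0=\mathbb Ew$ and $\eta=w_0e^{-\hat x}/(\rho\hat x^{\rho-1})$. For a scalar $w>0$ define
$$\phi(w)=\max_{z\ge0}\big[w(e^{-\hat x}-e^{-z})-\eta(z^\rho-\hat x^\rho)\big].$$
The quantity to be bounded is at most $\mathbb E\phi(w)$. The maximizer $\xi(w)$ solves $\rho\eta\,\xi^{\rho-1}e^\xi=w$, so $\xi(w_0)=\hat x$. Since $\phi'(w)=e^{-\hat x}-e^{-\xi}$, we obtain
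$$\phi(w_0)=\phi'(w_0)=0,\qquad w\phi''(w)=\frac{\xi e^{-\xi}}{\rho-1+\xi}.\tag{12}$$
If $\xi\ge1$, then $\rho w\phi''\le1/e$. If $\xi\le1$, then $\rho w\phi''\le2\xi e^{-\xi}/(1+\xi)$. This last expression is largest at $\xi=(\sqrt5-1)/2$, where it is below $0.412$. Integrating twice from $w_0$ gives
$$\phi(w)\le\frac{0.412}\rho\Big(w\ln\frac w{w_0}-w+w_0\Big).$$
Averaging proves the claim. ∎

***Proof of Lemma III.3(ii):*** Put $s=S_0(\vartheta)$ and $G=\mathbb Ew$. Log-convexity gives $S_0(z)\le s^{z/\vartheta}$ on $[0,\vartheta]$. Hence
$$1-G=\bar k\int_0^\vartheta S_0(z)\,dz\le\bar k\vartheta\,\frac{1-s}{\ln(1/s)},$$
that is, $\bar k\vartheta s\ge\sigma(1-G)$. Therefore
$$\operatorname{Ent}(w)=-\bar k\vartheta s-G\ln G\le-\sigma(1-G)-G\ln G\le e^{\sigma-1}-\sigma.\qquad∎$$

## Appendix C. The Stochastic Epidemic

We adapt the derivation of [12], [13] to time varying recruitment. Consider configuration model networks with degrees in the fixed set $\mathbb K$, whose size tends to infinity and whose degree frequencies tend to $p$. Each node is a seed independently with probability $i_0$. Recruitment attempts at a node of degree $k$ form a Poisson process of rate $\gamma u_k$. Contacts along each directed edge form a Poisson process of rate $\beta$. All these processes are independent, and $u$ is deterministic.

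The probability that a time ordered chain of contacts along a path of $n$ edges ends at a given node is at most $(K_{max}\int_0^T\beta)^n/n!$. Outside this event, the state of the node at time $T$ is determined within distance $n$.

The radius $n$ neighborhood of a uniformly chosen node converges in total variation to that of a random tree. The root of this tree has degree distribution $p$, and its other nodes have degree distribution $r$. Neither error depends on $u$. The expected reach therefore converges, uniformly in $u$, to the probability that the root is informed.

Only transmissions toward the root affect its state, so we discard the others. Let $\varphi(t)$ be the probability that a given child has not transmitted to its parent by time $t$. That child is susceptible with probability $\sum_kr_k\varphi^{k-1}e^{-x_k}$. Hence
$$\dot\varphi=-\beta\Big(\varphi-\sum_kr_k\varphi^{k-1}e^{-x_k}\Big),\qquad\varphi(0)=1.$$
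A root of degree $k$ is susceptible with probability $\varphi^ke^{-x_k}$. Substituting $\varphi=e^{-\theta}$ gives (M3). ∎

## Appendix D. Proof of Theorem IV.3

***(i) Seeds.*** Use the network and rates of Theorem IV.2, with $c=1/4$, $T=(1+c)\ln K$ and total seed fraction $K^{-2}$. Seeding all of class $K$ amounts to setting $x_K=\infty$. The lower bound on $Z$ in that proof applies, so the reach tends to $1$ without any control.

Now take uniform seeds. Choose $b$ so large that every control of cost at most $1$ has all doses at most $TK^{-2}$. The upper bound in that proof uses only this dose bound, so the reach tends to $0$.

In the remaining parts $i_0=0$.

***(ii) Correlations.*** Take degrees $n$ and $3n$, for any fixed $n$, and let $\beta=1/n$. Label the classes $1$ and $3$. Let class $3$ have mass $p\to0$, and set $P(1|3)=1/3$ and $P(3|1)=p'=p/(1-p)$. The balance condition holds. With $z_j=-\ln s_j$, the equations are
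$$\dot z_1=(1-p')i_1+p'i_3+u_1,\qquad\dot z_3=i_1+2i_3+u_3.$$
Put $c=1/(4\rho)$, $T=(2+c)\ln(1/p)$ and $Z_j=e^{z_j}-1$.

Apply $u_3=p^2$ on $[0,1]$, so that $c_0=p^{1+2\rho}$. Then $Z_3(1)\ge p^2$ and $\dot Z_3\ge2Z_3$. Hence $i_3\ge1/2$ after time $t_1=1+\ln(1/p)$, and $Z_1(t_1+1)\ge p/2$. Since $\dot Z_1\ge(1-p')Z_1$, we get $Z_1(T)\ge p^{-c+o(1)}\to\infty$.

By (8), a blind control of cost at most $1$ has dose at most $\varepsilon=Tp^{2+4c}$. Add the two equations and use $i_j\le z_j$. For small $p$, this gives $z_3(t)\le2\varepsilon e^{(2+p')t}\le4\varepsilon e^{2t}$ on $[0,T]$. Consequently,
$$z_1(T)\le e^T\Big(\varepsilon+p'\int_0^\infty e^{-t}\min\{1,4\varepsilon e^{2t}\}\,dt\Big)\le e^T(\varepsilon+4p'\sqrt\varepsilon)=O(Tp^c)\to0.$$

***(iii) Weights.*** Take $\mathbb K=\{1,2\}$ and $p_1=e^{-2\rho T}$, and let $T\to\infty$. Then $q_1=1$, and with $\beta=1$ we have $\dot\theta=1-e^{-\theta-x_1}$. The control $u_1=1$ on $[0,1]$ has $c_0=p_1$ and gives $\theta(T)\ge(T-1)/2$. A blind control of cost at most $1$ has dose at most $\varepsilon=Te^{-2T}$, and so $\theta(T)\le\varepsilon e^T\to0$.

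***(iv) Timing.*** Take a single degree $n$ and $\beta=1/n$. Then $z=-\ln s_n$ obeys $\dot z=1-e^{-z}+u$. Let $T\to\infty$ and $\varepsilon=e^{-T}T^{1/(2\rho)}$, and choose $b$ so that $b\varepsilon^\rho=B=T^{-1/4}$.

The control $u=\varepsilon$ on $[0,1]$ gives $e^{z(T)}-1\ge\varepsilon e^{T-1}\to\infty$. A static or two-stage control of level $v$ and cost at most $1$ has $bv^\rho T/2\le1$. For such a control, $z(T)\le ve^T\le(2T^{-1/4})^{1/\rho}\to0$. ∎

## Appendix E. The Limit in Theorem II.1

Theorem IV.1 gives $\liminf\rho\,\Gamma(\rho)\ge e^{-2}$. For the upper bound we refine Lemma III.3(i) when $0<w_k\le1$.

The equation for $\xi$ reads
$$(\rho-1)\ln(\xi/\hat x)+(\xi-\hat x)=\ln(w/w_0).$$
The two terms on the left have the same sign, so $|\ln(\xi/\hat x)|\le|\ln(w/w_0)|/(\rho-1)$. The function $\xi e^{-\xi}$ is $1$-Lipschitz in $\ln\xi$. By (12),
$$w\phi''(w)\le\frac{\hat xe^{-\hat x}}{\rho-1}+\frac{|\ln(w/w_0)|}{(\rho-1)^2}.$$
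Integrating $|\ln(w/w_0)|/w$ twice from $w_0$ gives $\frac12\big|\int_{w_0}^w\ln^2(z/w_0)\,dz\big|$. This is at most $w_0+w\ln^2w_0$, whose mean is at most $2$. Thus
$$\mathbb E\big[w(e^{-\hat x}-e^{-x})\big]\le\frac{\hat xe^{-\hat x}}{\rho-1}\operatorname{Ent}(w)+\frac2{(\rho-1)^2}.\tag{13}$$

Use the notation of Theorem III.4, in model (M1). If $\theta\le\hat\theta$, then (6), (13) and $\operatorname{Ent}(\hat w)\le1/e$ give $\rho\,(I(u)-I(\hat u))\le e^{-2}+o(1)$. Otherwise write
$$I(u)-I(\hat u)=\mathbb E\big[w(e^{-\hat x}-e^{-x})\big]+e^{-\hat x}\,\mathbb E[\hat w-w].$$
Put $Y=s(1-s)F(s)$. By (7), $\mathbb E|\hat w-w|\le Y/(e\rho)\le1/\rho$. Uniform continuity of $w\ln w$ on $[0,1]$ then gives $\operatorname{Ent}(w)\le A(s)/e+o(1)$. Hence, uniformly over instances,
$$e\rho\,\big(I(u)-I(\hat u)\big)\le e^{-\hat x}\big(\hat xA(s)+Y\big)+o(1).$$
Let $a=\max\{A(s),1/e\}$. Since $\hat xa\le e^{\hat x-1}+a\ln a$, it suffices to prove $Y\le a\ln(1/a)$. With $h=1-s$, we have $Y\le sh+\sigma h^2/e$.

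Suppose $a=1/e$. The bounds $\sigma\le\sqrt s$ and $\sqrt s\,(1-s)^2<0.29$ give $Y<1/4+0.29/e<1/e$, as required.

Suppose $a>1/e$. Since $A(1/4)<0.332$, we have $s<1/4$ and $\sigma<\sigma(1/4)<0.463$. Concavity of $1-A$ as a function of $\sigma$ gives $1-a\ge1.44\sigma$. Concavity of $a\ln(1/a)$ on $[1/e,1]$ then gives
$$a\ln\frac1a\ge\frac{1-a}{e-1}\ge0.83\sigma.$$
The function $h^2/\ln(1/s)$ increases while $\sigma<1/2$, and it is below $0.41$ at $s=1/4$. Therefore
$$Y\le\sigma\Big(\frac{h^2}{\ln(1/s)}+\frac1e\Big)\le0.78\sigma.$$
This proves $\limsup\rho\,\Gamma(\rho)\le e^{-2}$. ∎
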